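# Sharp Range of the Moderate Deviation Principle for Join-the-Shortest-Queue-$d$ Systems in Weighted Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite time horizon, the occupancy process of a Join-the-Shortest-Queue-$d$ system with $n$ servers and fixed $d\ge2$ is known to satisfy a moderate deviation principle (MDP) in $l^2$ at every speed between $1$ and $n$. We determine how far this extends to weighted spaces $l^p(w)$, where $1\le p\le 2$ and the weights are nondecreasing with bounded consecutive ratios. For deterministic initial states satisfying a convergence condition and a tail condition, a necessary and sufficient condition for the MDP is given. The MDP survives at all speeds if and only if $w_j=O(j^{1-1/p}\log j)$. For geometric weights it survives exactly at speeds $o(\log^2n)$. As a case study, we find the logarithmic asymptotics of the upper tail of empirical queue length moments of order greater than one, across the point where Gaussian behavior ends. Beyond that point, sampling with and without replacement give different exponents.

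## 1. Introduction

Consider $n$ single-server queues with unit-rate exponential service, fed by a Poisson stream of rate $n\lambda$, $\lambda>0$. Each job samples $d\ge2$ servers uniformly at random and joins the shortest of their queues. This is the JSQ($d$) policy. Let $X^n_k(t)$ be the length of queue $k$, let $Q^n_j(t)$ be the fraction of queues holding at least $j$ jobs, and let $Q$ be the law of large numbers limit of $Q^n$. Wang and Wu [17] proved that, whenever $a(n)\to0$, $a(n)\sqrt n\to\infty$ and the initial states converge fast enough,
$$Z^n:=a(n)\sqrt n\,(Q^n-Q)$$
satisfies a large deviation principle (LDP) in $\mathbb D([0,T]:l^2)$ with a quadratic rate function. This is the moderate deviation principle (MDP) for $Q^n$.

The $l^2$ norm controls neither the mean queue length nor any higher moment. It is therefore natural to ask for the same result in a norm $(\sum_j|w_jx_j|^p)^{1/p}$. For $\lambda<1$ the equilibrium of the limit system has a doubly exponential tail, which suggests that polynomial and geometric weights are harmless. We show that they are not, even if the system starts empty or at the rounded equilibrium.

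Our first result, Theorem 3.1, is a necessary and sufficient condition for the weighted MDP. It covers $1\le p\le2$, all nondecreasing weights with bounded consecutive ratios, and deterministic initial states satisfying Condition 3.1. For $p=2$ and such initial states, it gives the following (Corollary 3.1).

- The MDP holds for every scaling $a(n)$ if and only if $w_j=O(\sqrt j\log j)$.
- For $w_j=j^\alpha$ with $\alpha>1/2$, it holds if and only if $a(n)\,n^{1/(4\alpha)}(\log n)^{1/2+1/(4\alpha)}\to\infty$.
- For $w_j=\theta^j$ with $\theta>1$, it holds if and only if $a(n)\log n\to\infty$.

The obstruction is a small set of servers that repeatedly contains the entire sample of an arriving job, so that its queues grow together.

Next, we study what replaces the MDP for the power sums $\sum_kX^n_k(T)^s$, $s>1$. The system starts from a rounded profile with tail $O(j^{-\rho})$, $\rho>2s$. Theorem 5.1 gives the exponent of the upper tail, with its constant, for all deviations $\sqrt n\ll x\ll(n/\log n)^s$. Gaussian behavior ends at $x\asymp(n\log n)^{s/(2s-1)}$. Well above this scale, the exponent for sampling without replacement is $d^{1-1/s}$ times that for sampling with replacement, although the two systems have the same MDP in $l^2$.

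The mean field analysis of JSQ($d$) goes back to [13, 16]. The closest earlier results are the MDP of [17], which builds on [4, 5], and Graham's central limit theorem [9]. The latter holds in the weak topology of weighted $l^2$ spaces, for the class of weights used here. Graham also observed that finite systems in equilibrium do not have doubly exponential tails. For $d=d_n\to\infty$, an LDP in $l^1$ is proved in [6], and Remark 2.5 there obtains a lower bound by forcing one sample into a prescribed set.

For sums of independent variables, necessary and sufficient conditions for the MDP are due to Ledoux [10] and to Eichelsbacher and Löwe [8]. The variational form of Theorem 5.1 is that of Nagaev's transition for stretched exponential summands [14, 3]. In those works the transition is caused by the tail of one summand. Here it occurs even when the limiting law of a summand has all exponential moments.

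Our proofs use a coupling of Luczak and McDiarmid [11] and coordinatewise martingale bounds in the spirit of [12]. They also use the familiar fact that a long queue rarely receives jobs when few queues are long [1, 11].

Section 2 sets up the model and recalls the unweighted MDP. Section 3 states the criterion and derives its consequences, and Section 4 proves it. Section 5 treats the power sums. Appendix A contains the coupling arguments.

## 2. Model setup and the unweighted MDP

Fix $d\ge2$, $\lambda>0$ and $T\in(0,\infty)$. We treat two sampling rules together.

- For sampling *without replacement*, as in [17], let $\mathcal K_n$ be the set of ordered $d$-tuples of distinct servers, and put $d_*:=d$.
- For sampling *with replacement*, let $\mathcal K_n$ be the set of all ordered $d$-tuples of servers, and put $d_*:=1$.

Each tuple has a Poisson clock of rate $n\lambda/|\mathcal K_n|$. When it rings, a job joins the shortest queue in the tuple, with ties going to the server listed first. Each server has a rate-one clock whose rings remove a job if there is one. The clocks are independent and the initial state is deterministic. The clocks *attached to* a set $S$ of servers are the service clocks of $S$ and the clocks of the tuples with all entries in $S$.

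Put $Q^n_j(t):=n^{-1}\#\{k:X^n_k(t)\ge j\}$. Sequences are indexed by $j\ge1$, with the convention that coordinate $0$ equals $1$ for occupancy vectors and $0$ for their differences. Let $\pi_n(x)$ be the fraction of tuples with all entries in a given set of $nx$ servers. Then
$$0\le x^d-\pi_n(x)\le d^2/n.\tag{2.1}$$
The coordinate $Q^n_j$ jumps by $1/n$ at rate $n\lambda[\pi_n(Q^n_{j-1})-\pi_n(Q^n_j)]$, and by $-1/n$ at rate $n(Q^n_j-Q^n_{j+1})$. The limit equation is
$$Q'=b(Q),\qquad b_j(q):=\lambda(q_{j-1}^d-q_j^d)-(q_j-q_{j+1}).\tag{2.2}$$
It is uniquely solvable within the nonincreasing $[0,1]$-valued sequences that tend to zero [9, Theorem 1.1]. For $\lambda<1$ it has the equilibrium $Q^*_j=\lambda^{(d^j-1)/(d-1)}$.

A positive sequence $a(n)$ is called a *scaling* if $a(n)\to0$ and $a(n)\sqrt n\to\infty$. We write
$$\varepsilon_n:=\frac1{a(n)\sqrt n},\qquad v_n:=\frac1{a(n)^2}=n\varepsilon_n^2,\qquad Z^n=\frac{Q^n-Q}{\varepsilon_n}.$$
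Thus $\varepsilon_n\to0$ and $v_n\to\infty$. All LDPs below have speed $v_n$, meaning that they concern $v_n^{-1}\log\mathbb P$. Path spaces $\mathbb D$ carry the Skorokhod topology.

Set $\nu_j:=\lambda(Q_{j-1}^d-Q_j^d)+Q_j-Q_{j+1}$ and
$$(Db(q)\eta)_j:=\lambda d\,(q_{j-1}^{d-1}\eta_{j-1}-q_j^{d-1}\eta_j)-(\eta_j-\eta_{j+1}).$$
For $\eta\in\mathbb C([0,T]:l^2)$, let $I(\eta)$ be the infimum of $\frac12\sum_j\int_0^T\psi_j(t)^2dt$ over all $\psi$ such that
$$\eta_j(t)=\int_0^t\Big[(Db(Q(u))\eta(u))_j+\sqrt{\nu_j(u)}\,\psi_j(u)\Big]du,\qquad j\ge1,\ t\le T.\tag{2.3}$$
Put $I(\eta):=\infty$ for discontinuous $\eta$. Note that $I(c\eta)=c^2I(\eta)$ for $c\neq0$, and that $I$ depends on neither the scaling nor the sampling rule.

**Theorem 2.1** ([17, Theorem 3.1]). *If $Q(0)\in l^2$ and $\|Q^n(0)-Q(0)\|_{l^2}=o(\varepsilon_n)$, then $Z^n$ satisfies the LDP in $\mathbb D([0,T]:l^2)$ with good rate function $I$.*

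We have written the rate function of [17] in coordinates. The norm in its formula (3.8) is to be read as squared, as in [4, Theorem 2.3]. The theorem is stated in [17] for sampling without replacement, and Appendix A transfers it to the other rule.

We will also use the following *approximation principle* [7, Theorem 4.2.23]. Let $f_K$ be continuous maps from $\mathbb D([0,T]:l^2)$ to a metric space, converging to a measurable map $f$ uniformly on each level set of $I$. Suppose that random elements $Y^n$ satisfy, for every $\delta>0$,
$$\lim_{K\to\infty}\limsup_{n\to\infty}v_n^{-1}\log\mathbb P\big(\operatorname{dist}(Y^n,f_K(Z^n))>\delta\big)=-\infty .$$
Then, in the setting of Theorem 2.1, $Y^n$ satisfies the LDP with good rate function $y\mapsto\inf\{I(\eta):f(\eta)=y\}$.

## 3. Moderate deviation principles in weighted spaces

Fix $p\in[1,2]$ and weights with
$$1\le w_1\le w_2\le\cdots,\qquad\sup_j w_{j+1}/w_j<\infty.\tag{3.1}$$
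Let $l^p(w)$ be the sequence space with norm $\|x\|:=(\sum_{j\ge1}|w_jx_j|^p)^{1/p}$. This norm dominates the $l^2$ norm. For real $y\ge1$ put
$$W(y):=\Big(\sum_{1\le j\le y}w_j^p\Big)^{1/p}.$$
A queue of length $L$ contributes a vector of norm $W(L)/n$ to $Q^n$.

**Condition 3.1.** (a) $\|Q^n(0)-Q(0)\|=o(\varepsilon_n)$.

(b) There are $r>2$, $\gamma>1$ and $C_0<\infty$ such that $Q^n_j(0)\le C_0W(\gamma j)^{-r}$ for all $n$ and all $j\ge1$.

**Remark 3.1.** Suppose that, for some $r>2$ and $\gamma>1$,
$$Q_j(0)=O\big(W(\gamma j)^{-r}\big),\qquad Q^n_j(0)=\lfloor nQ_j(0)\rfloor/n.\tag{3.2}$$
Then Condition 3.1 holds for every scaling. Indeed, let $K$ be the first index with $W(\gamma K)\ge n^{1/r}$. The elementary Lemma 4.1(a) below gives
$$\|Q^n(0)-Q(0)\|\le W(K)/n+O\big(W(\gamma K)^{1-r}\big)=O(n^{1/r-1})=o(n^{-1/2}).$$
In particular, every weight in (3.1) allows the empty initial state and, for $\lambda<1$, the rounded equilibrium $Q^*$.

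Define, with $\max\emptyset:=0$,
$$\Phi_n(L):=L\log\frac L{\varepsilon_n},\qquad \Delta_n(M):=\varepsilon_n\max\Big\{\frac{W(L)}{\Phi_n(L)}:\ L\in\mathbb N_+,\ L\le\frac{Mv_n}{\log n}\Big\}.$$

**Theorem 3.1** (Sharp range of the MDP). *Assume (3.1) and Condition 3.1, under either sampling rule.*

*(a) If*
$$\lim_{n\to\infty}\Delta_n(M)=0\quad\text{for every }M>0,\tag{3.3}$$
*then $Z^n$ satisfies the LDP in $\mathbb D([0,T]:l^p(w))$ with speed $v_n$ and good rate function $I$.*

*(b) If (3.3) fails, then $Z^n$ satisfies no LDP in this space with speed $v_n$, whatever the rate function.*

The criterion can be read as follows. Building one queue of length $L$, as part of a suitable group, has a cost of order $\Phi_n(L)$. A budget $v_n$ therefore buys about $v_n/\Phi_n(L)$ such queues, and these move $Z^n$ by about $\varepsilon_nW(L)/\Phi_n(L)$. The proof is given in Section 4.

**Corollary 3.1.** *Assume (3.1) and (3.2).*

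*(a) The MDP holds in $l^p(w)$ for every scaling if and only if $w_j=O(j^{1-1/p}\log j)$.*

*(b) Let $w_j=j^\alpha$ with $s:=\alpha+1/p>1$. The MDP holds in $l^p(w)$ if and only if*
$$a(n)\,n^{1/(4s-2)}(\log n)^{s/(2s-1)}\to\infty.$$

*(c) Let $w_j=\theta^j$ with $\theta>1$. The MDP holds in $l^p(w)$ if and only if $a(n)\log n\to\infty$.*

*Proof.* (a) Since $W(L)\le L^{1/p}w_L\le W(2L)$, the stated bound is equivalent to $W(L)=O(L\log L)$. If it holds, then $\Delta_n(M)=O(\varepsilon_n)$.

If it fails, take $L_i\to\infty$ with $h_i:=W(L_i)/(L_i\log L_i)\to\infty$, and put $\delta_i:=1/\min\{h_i,L_i\}$. Choose increasing integers $n_i$ such that $n\delta_i^2/\log n\ge L_i$ for all $n\ge n_i$. Set $\varepsilon_n:=\delta_i$ for $n_i\le n<n_{i+1}$. This defines a scaling. For these $n$ we have $\Phi_n(L_i)\le2L_i\log L_i$, so $\Delta_n(1)\ge\delta_ih_i/2\ge1/2$.

(b) Here $W(L)\asymp L^s$, and $L^s/\Phi_n(L)$ increases on $[1,\infty)$ for large $n$. Fix $M$ and put $\Lambda:=Mv_n/\log n$. If $\Lambda\ge1$ and $n$ is large, then $n^{1/3}\le\lfloor\Lambda\rfloor/\varepsilon_n\le n^2$. Hence $\Phi_n(\lfloor\Lambda\rfloor)\asymp v_n$ and
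$$\Delta_n(M)\asymp\Lambda^s/(n\varepsilon_n).$$
If $\Lambda<1$, both sides are at most $1/(n\varepsilon_n)$, which tends to zero. So (3.3) is equivalent to $(v_n/\log n)^s=o(n\varepsilon_n)$. This is the stated condition.

(c) Here $W(L)\asymp\theta^L$. If $v_n=o(\log^2n)$, then $\Delta_n(M)\le n^{-1/2+o(1)}$. Otherwise there is an $M$ such that $L:=\lceil\log n/\log\theta\rceil\le Mv_n/\log n$ for infinitely many $n$. For these $n$, $\Delta_n(M)$ is at least a constant times $\sqrt n/\log^2n$. ∎

Taking $p=1$ and $w\equiv1$ in part (a) and contracting gives, under (3.2), an MDP for the mean queue length at every scaling. Moments of higher order are the subject of Section 5.

## 4. Proof of Theorem 3.1

We cut the occupancy vector at a level $J$. Below $J$ we use martingale estimates. Above $J$ we compare the growth of the queues with independent Poisson variables of small mean.

Condition 3.1 is in force throughout. We drop the index $n$ from $\varepsilon_n$, $v_n$, $\Phi_n$ and $X^n_k$. Constants $c,C>0$ may change from line to line. They do not depend on $n$, on levels, or on the parameter $R$ below. Terms $o(\cdot)$ are deterministic and may depend on $R$, as may the meaning of "large $n$".

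### 4.1. Preliminary estimates

This subsection does not use (3.3). Let $\Pi_K$ be the map that sets the first $K$ coordinates to zero. Put $V_j:=W(\gamma j)$ and $V_0:=V_1$. By (3.1), $\sqrt j\le V_j\le V_{j+1}\le CV_j$. Fix $\tau\in(1,r/2)$ and let
$$J:=\min\{j\ge1:V_j^{r-\tau}\ge1/\varepsilon\}.$$
Then $J\to\infty$ and $V_J^{r-\tau}\asymp1/\varepsilon$. Since $1<\tau<r-\tau$,
$$\varepsilon V_j^{-\tau}\le CV_j^{-r}\ \ (j\le J),\qquad V_J^{-r}\le\varepsilon V_J^{-\tau},\qquad V_J^{1-r}=o(\varepsilon),\qquad V_J\le V_J^\tau=o(1/\varepsilon).\tag{4.1}$$
Let $\bar Q^n$ solve (2.2) with initial value $Q^n(0)$.

**Lemma 4.1.** *(a) Let $\theta>1$, and let $q$ be nonincreasing with $0\le q_j\le AV_j^{-\theta}$. Then for $K\ge1$,*
$$\|\Pi_Kq\|\le\sum_{L>K}(q_L-q_{L+1})V_L\le\frac{A\theta}{\theta-1}V_K^{1-\theta}.$$

*(b) For $t\le T$ and $j\ge0$ we have $Q_j(t)+\bar Q^n_j(t)\le CV_j^{-r}$. Moreover, $\sup_{t\le T}\|\bar Q^n(t)-Q(t)\|=o(\varepsilon)$.*

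*Proof.* (a) Write $\Pi_Kq=\sum_{L>K}(q_L-q_{L+1})\mathbf 1_{(K,L]}$ and use $\|\mathbf 1_{(K,L]}\|\le V_L$. This gives the first inequality. The middle expression equals $q_{K+1}V_K+\sum_{L>K}q_L(V_L-V_{L-1})$, and the last sum is at most $A\int_{V_K}^\infty u^{-\theta}du$.

(b) Both initial values are bounded by $C_0V_j^{-r}$ for $j\ge1$. Both solutions satisfy $q_j'\le\lambda q_{j-1}$. Apply Gronwall's inequality to $\max_{0\le j\le m}V_j^rq_j(t)$. The resulting bound does not depend on $m$, which proves the first claim. By (a), both solutions are then continuous paths in $l^p(w)$. Next,
$$|b_j(q)-b_j(\tilde q)|\le C\sum_{|i-j|\le1}|q_i-\tilde q_i|.\tag{4.2}$$
By (3.1), $b$ is therefore Lipschitz for $\|\cdot\|$, as in [9]. The second claim follows from Gronwall's inequality and Condition 3.1(a). ∎

Put $D:=Q^n-\bar Q^n$ and
$$U(t):=\varepsilon^{-1}\max_{1\le j\le J}V_j^\tau|D_j(t)|,\qquad\mathcal B_R:=\Big\{\sup_{t\le T}U(t)\le R\Big\},\qquad\zeta:=\inf\{t:U(t)>R\}\wedge T.$$
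For $R\ge1$, Lemma 4.1(b) and (4.1) show that
$$U(t)\le R\quad\Longrightarrow\quad Q^n_j(t)\le CRV_j^{-r}\ \text{ for }0\le j\le J.\tag{4.3}$$

**Lemma 4.2.** *There are $c>0$ and $R_0\ge1$ such that $\mathbb P(\mathcal B_R^c)\le e^{-cRv}$ for each $R\ge R_0$ and all large $n$.*

*Proof.* Let $\mathcal M_j$ be the martingale part of $Q^n_j$. By (2.1),
$$D_j(t)=\mathcal M_j(t)+\int_0^t\big[b_j(Q^n(u))-b_j(\bar Q^n(u))+O(1/n)\big]du .$$
For $j\le J$, (4.1) gives $V_j^\tau/n\le1/(n\varepsilon)\le\varepsilon$ for large $n$. The coordinate $J+1$ is controlled by monotonicity:
$$|D_{J+1}|\le\max\{Q^n_J,\bar Q^n_J\}\le|D_J|+C\varepsilon V_J^{-\tau}.$$
Together with (4.2), these bounds yield
$$U(t)\le C\int_0^t(1+U(u))\,du+\varepsilon^{-1}\max_{j\le J}V_j^\tau|\mathcal M_j(t)|.$$
By Gronwall's inequality, there is a constant $C_1$ such that
$$U(\zeta)\le C_1\Big(1+\varepsilon^{-1}\max_{j\le J}V_j^\tau\sup_{t\le\zeta}|\mathcal M_j(t)|\Big).$$
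Take $R\ge\max\{1,2C_1\}$. On $\mathcal B_R^c$ we have $U(\zeta)\ge R$. Hence for some $j\le J$,
$$\sup_{t\le\zeta}|\mathcal M_j(t)|\ge z_j:=\frac{R\varepsilon V_j^{-\tau}}{2C_1}.$$

We use Bernstein's inequality [15, Lemma 2.1]. If a martingale starts at zero, has jumps bounded by $\kappa$, and has predictable quadratic variation bounded by $B$, then its absolute value reaches $z$ with probability at most $2\exp\{-z^2/(2B+2\kappa z)\}$.

Here $\kappa=1/n$. By (4.3), $\langle\mathcal M_j\rangle_\zeta\le CRV_j^{-r}/n$. By (4.1), $\kappa z_j$ obeys the same bound. Therefore
$$\mathbb P(\mathcal B_R^c)\le2\sum_{j\le J}\exp\{-cRvV_j^{r-2\tau}\}\le2\sum_{j\ge1}\exp\{-cRv\,j^{(r-2\tau)/2}\}.$$
Since $r>2\tau$ and $v\to\infty$, the lemma follows after decreasing $c$. ∎

Put $X_k^*:=\max_{t\le T}X_k(t)$ and $J_k:=\max\{J,X_k(0)\}$. Define the set of *long* servers and a good event by
$$\mathcal L:=\{k:X_k^*>\gamma J_k\},\qquad\mathcal E_R:=\mathcal B_R\cap\Big\{\sum_{k\in\mathcal L}\Phi(X_k^*)\le Rv\Big\}.$$

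**Lemma 4.3.** *There are $c>0$ and $R_0\ge1$ such that $\mathbb P(\mathcal E_R^c)\le e^{-cRv}$ for each $R\ge R_0$ and all large $n$.*

*Proof.* For each $k$, count the jobs that join queue $k$ during $[0,\zeta]$ and find at least $J$ jobs there. Such a job comes from a tuple that contains $k$ and has all its queue lengths at least $J$. By (4.3) and (4.1), the intensity of this counting process is at most
$$\lambda d\,Q^n_J(t-)^{d-1}\le CRV_J^{-r}\le\varepsilon/T$$
for large $n$. The $n$ counting processes have no common jumps.

Using independent auxiliary Poisson random measures, add points to each process so that its intensity becomes exactly $\varepsilon/T$ on $[0,T]$. Counting processes with deterministic intensities and no common jumps are independent Poisson processes (Watanabe's theorem, [2, Chapter II]). We thus obtain independent Poisson variables $P_1,\dots,P_n$ of mean $\varepsilon$ such that
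$$X_k^*\le J_k+P_k\quad\text{for all }k,\text{ on }\mathcal B_R.$$

Let $\gamma':=\gamma/(\gamma-1)$. On $\mathcal B_R$ and for large $n$, each $k\in\mathcal L$ satisfies $P_k\ge(\gamma-1)J\ge5$ and $X_k^*\le\gamma'P_k$. Hence $\Phi(X_k^*)\le2\gamma'\Phi(P_k)$. Since $\mathbb P(P_1=L)\le(e\varepsilon/L)^L=e^{L-\Phi(L)}$, for large $n$ we have
$$\mathbb E\exp\big\{\tfrac12\Phi(P_1)\mathbf 1_{\{P_1\ge5\}}\big\}\le1+\sum_{L\ge5}(e\sqrt\varepsilon)^L\le1+\varepsilon^2 .$$
As $n\varepsilon^2=v$, Markov's inequality gives $\mathbb P(\mathcal B_R\setminus\mathcal E_R)\le\exp\{v-Rv/(4\gamma')\}$. Combine this with Lemma 4.2. ∎

We now split off the part of $Q^n$ above level $J$, by setting
$$\hat Z^n:=Z^n-\varepsilon^{-1}\Pi_JQ^n.$$

**Lemma 4.4.** *(a) For fixed $K\ge1$ and $R\ge1$, on $\mathcal B_R$,*
$$\sup_{t\le T}\|\Pi_K\hat Z^n(t)\|\le CRV_K^{1-\tau}+o(1),\tag{4.4}$$
$$\sup_{t\le T}\|\Pi_JQ^n(t)\|\le\frac1n\sum_{k\in\mathcal L}W(X_k^*)+o(\varepsilon).\tag{4.5}$$

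*(b) For each $A<\infty$,*
$$\lim_{K\to\infty}\ \sup_{I(\eta)\le A}\ \sup_{t\le T}\|\Pi_K\eta(t)\|=0.$$
*In particular, $I(\eta)<\infty$ implies $\eta\in\mathbb C([0,T]:l^p(w))$.*

*Proof.* (a) We have
$$\varepsilon\hat Z^n=(1-\Pi_J)D+(1-\Pi_J)(\bar Q^n-Q)-\Pi_JQ.$$
The last two terms have norm $o(\varepsilon)$ by Lemma 4.1 and (4.1). On $\mathcal B_R$, the coordinates of the first term are bounded by $R\varepsilon V_j^{-\tau}$. Lemma 4.1(a), applied to the sequence $V_j^{-\tau}$, gives (4.4).

Next, $\|\Pi_JQ^n(t)\|\le n^{-1}\sum_{k:X_k(t)>J}W(X_k(t))$. For $k\notin\mathcal L$ we have $W(X_k(t))\le V_{J_k}$. These servers therefore contribute at most
$$V_JQ^n_J(t)+\sum_{L>J}\big(Q^n_L(0)-Q^n_{L+1}(0)\big)V_L\le CRV_J^{1-r}=o(\varepsilon),$$
by (4.3), Lemma 4.1(a) and (4.1). This proves (4.5).

(b) With the constants of Lemma 4.2, choose $R\ge R_0$ such that $cR>A$. Fix $j$ and $R'>R$. The set $G:=\{\eta:\sup_t|\eta_j(t)|>R'V_j^{-\tau}\}$ is open in $\mathbb D([0,T]:l^2)$. By Lemma 4.1(b), $\{Z^n\in G\}\subset\mathcal B_R^c$ for large $n$. The lower bound in Theorem 2.1 then gives $\inf_GI\ge cR>A$.

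Consequently, $I(\eta)\le A$ implies $|\eta_j(t)|\le RV_j^{-\tau}$ for all $j$ and $t$. Now apply Lemma 4.1(a). ∎

### 4.2. Proof of part (a)

Let $R\ge R_0$. If $L>3Rv/\log n$ and $n$ is large, then $L/\varepsilon\ge n^{1/3}$, so $\Phi(L)>Rv$. Hence on $\mathcal E_R$ every long server has $X_k^*\le3Rv/\log n$. It follows that
$$\frac1{n\varepsilon}\sum_{k\in\mathcal L}W(X_k^*)\le\frac{\Delta_n(3R)}{n\varepsilon^2}\sum_{k\in\mathcal L}\Phi(X_k^*)\le R\,\Delta_n(3R)\to0 .$$
By Lemma 4.4(a), $\sup_t\|\Pi_KZ^n(t)\|\le CRV_K^{1-\tau}+o(1)$ on $\mathcal E_R$. Since $R$ is arbitrary, Lemma 4.3 yields, for each $\delta>0$,
$$\lim_{K\to\infty}\limsup_{n\to\infty}v^{-1}\log\mathbb P\Big(\sup_{t\le T}\|\Pi_KZ^n(t)\|>\delta\Big)=-\infty .$$
The maps $\eta\mapsto\eta-\Pi_K\eta$ are continuous from $\mathbb D([0,T]:l^2)$ to $\mathbb D([0,T]:l^p(w))$. By Lemma 4.4(b), they converge to the identity uniformly on level sets of $I$. The approximation principle completes the proof. ∎

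### 4.3. Proof of part (b)

The following construction raises a whole set of queues at once.

**Lemma 4.5.** *Let $S$ be a set of $m\ge d_*$ servers and let $L\in\mathbb N_+$. There is an event $\mathcal A(S,L)$, determined by the clocks attached to $S$, on which $X_k(T)\ge L$ for all $k\in S$. Its probability satisfies*
$$\log\mathbb P(\mathcal A(S,L))\ge-mL\Big[\log\big((n/m)^{d-1}L\big)+C\Big],$$
*where $C$ depends only on $d$, $\lambda$ and $T$.*

*Proof.* Divide $[0,T]$ into $L$ intervals of equal length. Let $\mathcal A(S,L)$ be the event that both of the following hold.

1. No service clock of $S$ rings during $[0,T]$.
2. For each interval and each $k\in S$, some tuple with first entry $k$ and all entries in $S$ rings during that interval.

On this event the queues of $S$ never decrease. Suppose they all have length at least $i-1$ at the start of the $i$-th interval. Consider the ring required for $k$ in this interval. Either queue $k$ already has length at least $i$, or it is a shortest queue of the tuple and receives the job because it is listed first. By induction, $X_k(T)\ge L$ for all $k\in S$.

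Since $m\ge d_*$, we have $\pi_n(m/n)\ge(m/(dn))^d$. So the tuples in requirement 2 with first entry $k$ have total rate $n\lambda\pi_n(m/n)/m\ge c(m/n)^{d-1}$. The requirements are independent, and therefore
$$\mathbb P(\mathcal A(S,L))\ge e^{-mT}\big(c\,(m/n)^{d-1}/L\big)^{mL}.\qquad∎$$

Suppose that (3.3) fails. Then there are $M,\delta>0$ and, along a subsequence, integers $L=L_n\le Mv/\log n$ with
$$\varepsilon W(L)\ge\delta\,\Phi(L).$$
For large $n$ in this subsequence, $1\le\Phi(L)\le2Mv$. Put $m:=d\lceil v/\Phi(L)\rceil$. Then $d\le m\le n$ and
$$v\le m\Phi(L)\le d(1+2M)v,\qquad\frac nm\le\frac{\Phi(L)}{\varepsilon^2}\le\Big(\frac L\varepsilon\Big)^3 .$$
For a set $S$ of $m$ servers and large $n$, Lemma 4.5 gives
$$\log\mathbb P(\mathcal A(S,L))\ge-3d\,m\Phi(L)\ge-3d^2(1+2M)\,v.\tag{4.6}$$

On $\mathcal A(S,L)$ we have $Q^n_j(T)\ge m/n$ for $j\le L$. Also $W(L)\ge\delta/\varepsilon$, while $W(J)\le V_J=o(1/\varepsilon)$. Hence, on this event,
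$$\|\Pi_JZ^n(T)\|\ge\frac m{n\varepsilon}\big(W(L)-W(J)\big)-\frac{\|\Pi_JQ(T)\|}\varepsilon\ge(1-o(1))\frac{\varepsilon W(L)}{\Phi(L)}-o(1)\ge\frac\delta2 .$$
The sets $F_K:=\{\eta:\|\Pi_K\eta(T)\|\ge\delta/2\}$ are closed in $\mathbb D([0,T]:l^p(w))$. Since $J\to\infty$, (4.6) shows that
$$\limsup_{n\to\infty}v^{-1}\log\mathbb P(Z^n\in F_K)\ge-3d^2(1+2M)\quad\text{for every }K.$$
But $\inf_{F_K}I\to\infty$ by Lemma 4.4(b). So the large deviation upper bound with rate function $I$ fails in $\mathbb D([0,T]:l^p(w))$.

Finally, suppose an LDP held in this space with some rate function $I'$. Take a path $\eta$ in the space, and let $F$ be a closed ball around $\eta$ in $\mathbb D([0,T]:l^2)$. Then $F$ contains a neighborhood of $\eta$ in the weighted topology. By Theorem 2.1,
$$-I'(\eta)\le\liminf_{n\to\infty}v^{-1}\log\mathbb P(Z^n\in F)\le-\inf_FI.$$
Shrinking $F$ gives $I'(\eta)\ge I(\eta)$. The upper bound for $I'$ would then imply the upper bound for $I$, a contradiction. ∎

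## 5. Beyond the Gaussian range: a case study

Fix $s>1$ and put $w_j:=j^s-(j-1)^s$. We study the centered power sum
$$Y_n:=\sum_{k=1}^nX^n_k(T)^s-n\sum_{j\ge1}w_jQ_j(T).$$
Define
$$f(\eta):=\sum_{j\ge1}w_j\eta_j(T),\qquad\sigma^2:=\sup\{f(\eta)^2:I(\eta)\le1/2\}.$$

**Theorem 5.1.** *Suppose that $Q_j(0)=O(j^{-\rho})$ for some $\rho>2s$, and that $Q^n_j(0)=\lfloor nQ_j(0)\rfloor/n$. Then $0<\sigma^2<\infty$. Let $x_n/\sqrt n\to\infty$ and $x_n=o((n/\log n)^s)$, and set*
$$H_n:=d_*^{\,1-1/s}\,x_n^{1/s}\log\big(n^{d-1}x_n^{1/s}\big).$$
*Then, as $n\to\infty$,*
$$-\log\mathbb P(Y_n\ge x_n)\sim\min_{0\le y\le1}\Big\{\frac{(1-y)^2x_n^2}{2\sigma^2n}+y^{1/s}H_n\Big\}.\tag{5.1}$$

**Remark 5.1.** The right side of (5.1) is asymptotic to $x_n^2/(2\sigma^2n)$ if $x_n\ll(n\log n)^{s/(2s-1)}$, and to $H_n$ if $x_n\gg(n\log n)^{s/(2s-1)}$. In particular, for fixed $u>0$,
$$-\log\mathbb P(Y_n\ge un)\sim d_*^{\,1-1/s}\Big(d-1+\frac1s\Big)(un)^{1/s}\log n .$$
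This applies when $\lambda<1$ and $Q(0)=Q^*$. By contrast, for $n$ independent queue lengths with tail $Q^*$, the same power sum has a Gaussian exponent throughout $\sqrt n\ll x_n\ll n$ [7, Theorem 3.7.1]. The transition is therefore caused by the finite interacting system.

### 5.1. Decomposition and decoupling

We work in $l^1(w)$, where $W(L)=L^s$ for integer $L$. The weights satisfy (3.1), and (3.2) holds with $r=\rho/s$ and $\gamma=2$. So Lemmas 4.1–4.5 are available for every scaling.

Lemma 4.4(b) and the goodness of $I$ give $\sigma^2<\infty$. To see that $\sigma^2>0$, note that $\sum_j\nu_j(T)=\lambda+Q_1(T)>0$. Choose $j$ such that $\nu_j$ is bounded below by a positive constant near $T$. In (2.3) take $\psi_j=\nu_j^{-1/2}\mathbf 1_{[T-h,T]}$ and all other controls zero. The operators $Db(Q(t))$ are uniformly bounded on $l^1(w)$. The solution thus has finite cost and satisfies $f(\eta)=hw_j+O(h^2)$, which is nonzero for small $h$.

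Write $x=x_n$ and $\ell:=x^{1/s}$, so that $H_n\asymp\ell\log n$. We choose the scaling by
$$v:=\min\{x^2/n,H_n\},\qquad\varepsilon:=\sqrt{v/n}.$$
The assumptions on $x$ give $v\to\infty$ and $\varepsilon\to0$. Moreover $n\varepsilon\le x$. It suffices to prove (5.1) along subsequences on which
$$\frac{x^2}{nv}\to\xi,\qquad\frac{H_n}v\to\beta,\qquad\xi,\beta\in[1,\infty],\quad\min\{\xi,\beta\}=1.$$
Put $g(z):=\xi z^2/(2\sigma^2)$ for $z>0$ and $g(z):=0$ for $z\le0$. With the convention $\infty\cdot0=0$, the right side of (5.1) divided by $v$ converges to
$$\Psi:=\min_{0\le y\le1}\{g(1-y)+\beta y^{1/s}\}\in(0,\infty).$$
We must show that $v^{-1}\log\mathbb P(Y_n\ge x)\to-\Psi$.

Decompose $Y_n=\hat Y_n+\Gamma_n$, where
$$\hat Y_n:=n\varepsilon f(\hat Z^n),\qquad\Gamma_n:=n\|\Pi_JQ^n(T)\|=\sum_k\big(X_k(T)^s-J^s\big)^+\ge0 .$$
Let $f_K(\eta):=\sum_{j\le K}w_j\eta_j(T)$. Once $J\ge K$, we have $|f(\hat Z^n)-f_K(Z^n)|\le\|\Pi_K\hat Z^n(T)\|$. So (4.4) and Lemma 4.2 give, for each $\delta>0$,
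$$\lim_{K\to\infty}\limsup_{n\to\infty}v^{-1}\log\mathbb P\big(|f(\hat Z^n)-f_K(Z^n)|>\delta\big)=-\infty.\tag{5.2}$$
By Lemma 4.4(b), the approximation principle and the homogeneity of $I$, the sequence $f(\hat Z^n)$ satisfies the LDP with rate function $z^2/(2\sigma^2)$. Consequently,
$$v^{-1}\log\mathbb P(\hat Y_n\ge zx)\to-g(z)\quad\text{for every }z\in\mathbb R.\tag{5.3}$$

By (4.1), $J^s\le V_J=o(1/\varepsilon)=o(\sqrt n)$. Every initial queue has length $O(n^{1/\rho})$. Hence
$$\max_kJ_k=o(\ell).\tag{5.4}$$

The next lemma shows that $\hat Y_n$ is nearly independent of the clocks attached to a bounded set of servers.

**Lemma 5.1.** *Fix $m\in\mathbb N_+$ and $\delta,M>0$. For large $n$ the following holds. For every set $S$ of at most $m$ servers, every event $\mathcal A$ determined by the clocks attached to $S$, and every $z\in\mathbb R$,*
$$\begin{aligned}\mathbb P(\hat Y_n\ge zx,\ \mathcal A)&\le\mathbb P(\hat Y_n\ge(z-\delta)x)\,\mathbb P(\mathcal A)+e^{-Mv},\\ \mathbb P(\hat Y_n\ge zx,\ \mathcal A)&\ge\mathbb P(\hat Y_n\ge(z+\delta)x)\,\mathbb P(\mathcal A)-e^{-Mv}.\end{aligned}$$

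*Proof.* By (5.2) and $n\varepsilon\le x$, we can choose $K$ such that, for large $n$,
$$\mathbb P\big(|\hat Y_n-n\varepsilon f_K(Z^n)|>\delta x/4\big)\le\tfrac14e^{-Mv}.$$
Let $Y^S$ be the value of $n\varepsilon f_K(Z^n)$ in the system where the clocks attached to $S$ are switched off. Then $Y^S$ is independent of $\mathcal A$.

By Lemma A.1, $|Y^S-n\varepsilon f_K(Z^n)|$ is at most $w_K$ times the number of rings of these clocks. That number is Poisson with mean bounded uniformly in $n$ and $S$. Since $x/v\ge1/\varepsilon\to\infty$, for large $n$ we obtain
$$\mathbb P(|\hat Y_n-Y^S|>\delta x/2)\le\tfrac12e^{-Mv}.$$
To get either inequality, replace $\hat Y_n$ by $Y^S$, factor the probability, and replace $Y^S$ by $\hat Y_n$ again. Each replacement moves the threshold by $\delta x/2$ and adds an error of at most $\frac12e^{-Mv}$. ∎

### 5.2. Proof of Theorem 5.1: lower bound

If $\beta=\infty$, then $\Psi=g(1)$. The lower bound follows from $Y_n\ge\hat Y_n$ and (5.3).

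Let $\beta<\infty$. Fix $\delta>0$ and a minimizer $y$ in the definition of $\Psi$. Take a set $S$ of $d_*$ servers and
$$L:=\big\lceil((y+2\delta)x/d_*)^{1/s}\big\rceil.$$
By (5.4), on $\mathcal A(S,L)$ we have $\Gamma_n\ge d_*(L^s-J^s)\ge(y+\delta)x$ for large $n$. Lemma 4.5 gives
$$\log\mathbb P(\mathcal A(S,L))\ge-(1+o(1))(y+2\delta)^{1/s}H_n .$$
By Lemma 5.1 with $z=1-y-\delta$, for every $M$ and large $n$,
$$\mathbb P(Y_n\ge x)\ge\mathbb P(\hat Y_n\ge(1-y)x)\,\mathbb P(\mathcal A(S,L))-e^{-Mv}.$$
Take $M$ large, use (5.3), and let $\delta\to0$. This gives $\liminf v^{-1}\log\mathbb P(Y_n\ge x)\ge-\Psi$.

### 5.3. Proof of Theorem 5.1: upper bound

Fix $R\ge R_0$ and $\theta\in(0,1]$, and put $h:=\lfloor\theta\ell\rfloor$. For large $n$ we have $\Phi(h)\ge h\log h\ge c\theta H_n$, with $c$ independent of $\theta$. Thus, for a constant $C_2$ independent of $\theta$ and $R$,
$$m_n:=\frac{Rv}{\Phi(h)}\le\frac{C_2R}\theta\cdot\frac v{H_n}.$$
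Let $S^*:=\{k:X_k^*>h\}$. By (5.4), $S^*\subset\mathcal L$ for large $n$. Both $\Phi(L)$ and $L^s/\Phi(L)$ increase on $[1,\infty)$ for large $n$. So on $\mathcal E_R$,
$$|S^*|\le m_n,\qquad\sum_{k\in\mathcal L\setminus S^*}(X_k^*)^s\le m_nh^s,\qquad\Gamma_n\le\sum_{k\in\mathcal L}(X_k^*)^s+o(x),\tag{5.5}$$
where the last inequality is (4.5).

*The case $\beta=\infty$.* Here $m_n\to0$. On $\mathcal E_R$, the set $S^*$ is then empty for large $n$, and $\Gamma_n=o(x)$. By Lemma 4.3 and (5.3), for each $\delta>0$,
$$\limsup v^{-1}\log\mathbb P(Y_n\ge x)\le-\min\{cR,\ g(1-\delta)\}.$$
Letting $R\to\infty$ and $\delta\to0$ gives the bound $-g(1)=-\Psi$.

*The case $\beta<\infty$.* Fix $\delta>0$ and put $m:=\lceil C_2R/\theta\rceil\ge m_n$. Since $s>1$, we can take $\theta$ so small that $(2m)^{1/s}\theta<\delta$. For a set $S$ of servers, let $N_S$ be the number of rings in $[0,T]$ of tuples with all entries in $S$. Put
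$$\alpha_S:=d_*^{\,1/s-1}N_S/\ell.$$
We claim that on $\mathcal E_R$, for large $n$,
$$\Gamma_n\le(\alpha_{S^*}+\delta)^s\,x.\tag{5.6}$$

Put $y_k:=(X_k^*-h-1)^+$ and $y^*:=\max_ky_k$. By (5.4), all initial lengths are at most $h$. A job that joins a queue longer than $h$ has its entire sample in $S^*$. Hence $\sum_ky_k\le N_{S^*}$.

If $y^*\ge1$, consider the first job that creates a queue of length $h+1+y^*$. It samples at least $d_*$ distinct servers, each with queue length at least $h+y^*$. Therefore $d_*(y^*-1)\le\sum_ky_k\le N_{S^*}$, and this also holds if $y^*=0$. It follows that
$$\sum_ky_k^s\le N_{S^*}\big(N_{S^*}/d_*+1\big)^{s-1}\le d_*^{\,1-s}(N_{S^*}+d_*)^s.$$
Now write $X_k^*=y_k+\min\{X_k^*,h+1\}$. Minkowski's inequality and (5.5) give
$$\Gamma_n^{1/s}\le d_*^{\,1/s-1}(N_{S^*}+d_*)+(2m)^{1/s}(h+1)+o(\ell).$$
This proves (5.6).

For a deterministic set $S$ with $|S|\le m$, the variable $N_S$ is Poisson with mean $\mu\le\lambda Tm^dn^{1-d}$. The bound $\mathbb P(N_S\ge N)\le(e\mu/N)^N$ shows that, for fixed $u\ge0$ and uniformly in $S$,
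$$\mathbb P(\alpha_S\ge u)\le\exp\{-(1-o(1))\,uH_n\}.\tag{5.7}$$

By (5.5) and (5.6), on $\{Y_n\ge x\}\cap\mathcal E_R$ there is a set $S$ with $|S|\le m$ for which one of the following holds.

1. $\alpha_S\ge1$.
2. For some multiple $u$ of $\delta$ in $[0,1)$, both $\alpha_S\ge u$ and $\hat Y_n\ge(1-(u+2\delta)^s)x$.

Since $\beta<\infty$, we have $v\asymp\ell\log n$. So the number of such sets is at most $(n+1)^m=e^{o(v)}$. Take a union bound, and use Lemma 4.3, Lemma 5.1 with $M=cR$, (5.3) and (5.7). We obtain
$$\limsup v^{-1}\log\mathbb P(Y_n\ge x)\le-\min\Big\{cR,\ \beta,\ \inf_{0\le u\le1}\big[\beta u+g\big(1-(u+2\delta)^s-\delta\big)\big]\Big\}.$$
The function $g$ is lower semicontinuous, also when $\xi=\infty$. So as $\delta\to0$, the lower limit of the infimum is at least $\min_{0\le u\le1}[\beta u+g(1-u^s)]=\Psi$. Also $\beta\ge\Psi$. Letting $R\to\infty$ completes the proof. ∎

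## Appendix A. Coupling and sampling with replacement

The following lemma is a consequence of [11, Lemma 2.3]. We recall the short argument.

**Lemma A.1.** *Let two systems have the same initial state. Suppose they are driven by the same rings during $[0,T]$, apart from $N$ rings that each occur in only one of them. Then for $t\le T$,*
$$\sum_j|Q^n_j(t)-\tilde Q^n_j(t)|\le\frac1n\sum_k|X_k(t)-\tilde X_k(t)|\le\frac Nn .$$

*Proof.* The first inequality follows from the definition of $Q^n$. An unshared ring increases $\sum_k|X_k-\tilde X_k|$ by at most one, and a shared service ring does not increase it.

Suppose a shared arrival joins queue $i$ in the first system and queue $k\ne i$ in the second. The sum can increase only if $X_i\ge\tilde X_i$ and $\tilde X_k\ge X_k$ just before the arrival. The routing rule then gives
$$X_i\ge\tilde X_i\ge\tilde X_k\ge X_k\ge X_i.$$
So $i$ and $k$ are tied in both systems. The tie rule would require each to be listed before the other, which is impossible. ∎

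*Proof of Theorem 2.1 for sampling with replacement.* Couple the two sampling rules by sharing the service clocks, and by sharing the rings of each tuple at the smaller of its two rates. The unshared rings have total rate
$$2n\lambda\Big(1-\frac{n(n-1)\cdots(n-d+1)}{n^d}\Big)\le\lambda d^2 .$$
By Lemma A.1, the two versions of $Z^n$ stay within $l^2$ distance $N/(n\varepsilon_n)$ of each other, where $N$ is Poisson with bounded mean. For $\delta>0$ we have $\mathbb P(N>\delta n\varepsilon_n)\le Ce^{-\delta n\varepsilon_n}$, and $n\varepsilon_n/v_n\to\infty$. The two sequences are thus exponentially equivalent, so they satisfy the same LDP [7, Theorem 4.2.13]. ∎

For the empirical measure, the two sampling rules are compared by a change of measure in [17, Appendix A]. Theorem 5.1 shows that their equivalence does not extend to moments beyond the Gaussian range.
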